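# Generalized Chvátal-Gomory closures for integer programs with disjunctions of bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chvátal-Gomory cuts can be strengthened when the integer solutions are known to lie in a set $S$. Dash, Günlük, and Lee showed that the resulting closure of a rational polyhedron in $\operatorname{conv}(S)$ is polyhedral when $S=T\times\mathbb Z^r_+$ with $T$ finite, and asked about more general sets. We show that, for a suitable $T$, one complementarity constraint on the unbounded variables destroys polyhedrality. With one SOS2 constraint on seven unbounded variables, every bounded set defined by a recursively enumerable family of rational linear inequalities is affinely isomorphic to the closure of a rational polytope. Here $T$ depends only on the dimension of the space containing that set. The same holds for a cardinality constraint, and for seven variables whose domains are certain arithmetic progressions with one value added. In particular, there is a fixed $S$ of each of these three kinds for which emptiness of the closure is undecidable.

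## 1 Introduction

A Chvátal-Gomory (CG) cut [4, 11] for a polyhedron $P\subseteq\mathbb R^n$ is obtained by rounding down the right-hand side of a valid inequality $\alpha x\le\beta$ with $\alpha\in\mathbb Z^n$. If the integer points of interest lie in a set $S\subseteq\mathbb Z^n$, the right-hand side can be lowered further, to

$$\lfloor\beta\rfloor_{S,\alpha}=\max\{\alpha z: z\in S,\ \alpha z\le\beta\}.$$

The result is an *$S$-CG cut*, and the points of $P$ satisfying all such cuts form the *$S$-CG closure* $P_S$. These cuts were introduced by Dunkel and Schulz [9] for $S=\{0,1\}^n$ and by Pokutta [13] in general.

Polyhedrality of $P_S$ for rational $P\subseteq\operatorname{conv}(S)$ was proved by Schrijver [14] for $S=\mathbb Z^n$ and by Dunkel and Schulz [9] for $S=\{0,1\}^n$. Dash, Günlük, and Lee [6, Theorem 1.1] proved it when $S$ is the product of an arbitrary finite set and a set defined by bounds on integer variables. This covers $S=T\times\mathbb Z^r_+$ for every finite $T$. They asked whether the closure remains polyhedral for more general $S$, and later showed that it does when $S$ consists of the integer points of a rational polyhedron [7]. For $S=\mathbb Z^n$, even the closure of an arbitrary compact convex set is a rational polytope [5].

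Our first result shows that the theorem of [6] fails for a union of two of the sets that it covers, each having only one unbounded variable.

**Theorem 1.1.** *Let $W=\{w\in\mathbb Z^2_+: w_1w_2=0\}$. There exist a finite set $T$ of integer vectors and a rational polytope $P\subseteq\operatorname{conv}(S)$, where $S=T\times W$, such that $P_S$ is not a polyhedron.*

With seven unbounded variables, we can determine exactly which sets occur as closures. Let $(\pi_1,\dots,\pi_7)=(3,5,7,11,13,17,19)$, and define

$$\begin{aligned}
W_{\rm sos}&=\{w\in\mathbb Z^7_+: w_iw_j=0\text{ whenever }|i-j|\ge2\},\\
W_{\rm card}&=\{w\in\mathbb Z^7_+: w\text{ has at most two nonzero entries}\},\\
W_{\rm dom}&=\{w\in\mathbb Z^7_+: w_i=0\text{ or }w_i\equiv1\ (\mathrm{mod}\ \pi_i),\text{ for each }i\}.
\end{aligned}\tag{1}$$

The first set is given by a special ordered set constraint of type 2 (SOS2) [1]. In the third, no constraint links the variables. Their domains merely have holes, as in the problems studied by Bonami et al. [3]. Deleting the value $0$ from each domain leaves an affine image of $\mathbb Z^7_+$.

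Call $K\subseteq\mathbb R^d$ *effective* if it is the solution set of a recursively enumerable family of inequalities $\sum_{i=1}^dF_i\xi_i\le F_0$ with $F_0,\dots,F_d\in\mathbb Z$. Our main result is the following.

**Theorem 1.2.** *Let $W$ be one of the sets in (1), and let $d\ge1$. There exist a finite set $T\subseteq\mathbb Z^m$ and a point $x^*\in\mathbb Q^{m+7-d}$ such that, for $S=T\times W$ and every $K\subseteq[0,1]^d$, the following are equivalent:*

*(a) $K$ is effective;*

*(b) $P_S=K\times\{x^*\}$ for some rational polytope $P\subseteq\operatorname{conv}(S)$.*

*Moreover, $P$ can be computed from a program that enumerates inequalities defining $K$.*

Any bounded effective set can be scaled and translated into $[0,1]^d$. Thus, up to rational affine isomorphism, the only restriction on the closure of a polytope is that its cuts can be listed.

**Corollary 1.3.** *Let $S$ be the set given by Theorem 1.2 for $d=2$, and let $P$ range over the rational polytopes in $\operatorname{conv}(S)$.*

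*(a) $P_S$ can be a disc, a single point with a transcendental coordinate, or a segment whose length is not a computable number.*

*(b) No algorithm decides whether $P_S$ is empty, or whether it contains a given rational point.*

*(c) There is a rational point $x$ for which no computable function of $P$ bounds the smallest $\|\alpha\|_\infty$ of an $S$-CG cut violated by $x$, when such a cut exists.*

Undecidability in integer programming is known to arise from quadratic constraints [12]. Here, however, $\operatorname{conv}(S)$ is a rational polyhedron, and each individual cut can be computed by solving finitely many integer linear programs.

We use two known results from logic. One is the Davis-Putnam-Robinson-Matiyasevich theorem [8]. The other is a reduction of many multiplications to two, due to Bogart, Goodrick, Nguyen, and Woods [2] following Glivický and Pudlák [10]. Our geometric construction builds on an effect seen in [6, Example 2.4]: a supporting hyperplane that touches $S$ may yield a deep cut after a slight perturbation.

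Section 2 gives a way to restrict which cuts can remove a given point. Section 3 turns systems of conditions on the gaps of the set $\{aw:w\in W\}$ into polytopes. Theorem 1.1 is proved in Section 4, and Theorem 1.2 and its corollary in Section 5. Section 6 lists some remaining questions.

## 2 Preliminaries

We write $e^j$ for a unit vector and $\mathbf 1$ for the all-ones vector. Let $P\subseteq\operatorname{conv}(S)$ be a nonempty rational polytope. We say that $\alpha\in\mathbb Q^n$ *removes* a point $x\in\mathbb R^n$ if there is no $z\in S$ with

$$\alpha x\le\alpha z\le\max\{\alpha y:y\in P\}.$$

This property is invariant under positive rational scaling of $\alpha$. For integral $\alpha$, it says that $x$ violates the $S$-CG cut obtained from the supporting inequality with normal $\alpha$. Hence we have the following.

**Remark 2.1.** *A point belongs to $P_S$ if and only if no $\alpha\in\mathbb Q^n$ removes it. In particular, an affine function with integer coefficients whose absolute value is less than $1$ on $P$ vanishes on $P_S$.*

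The next lemma lets us impose arbitrary strict homogeneous linear inequalities on the vectors that remove a point.

**Lemma 2.2 (Averaging lemma).** *For $i=1,\dots,r$, let $A_i\subseteq S$ be finite and let $v^i\in A_i$. Put $v=\frac1r\sum_iv^i$, and let $\gamma^1,\dots,\gamma^s\in\mathbb Q^n$ and $\sigma>0$. Suppose that $P$ is the convex hull of the points*

$$v+\sigma\gamma^j\quad(1\le j\le s)\qquad\text{and}\qquad\frac1r\sum_{i=1}^rz^i\quad\big(z^i\in A_i,\ (z^1,\dots,z^r)\ne(v^1,\dots,v^r)\big).\tag{2}$$

*If $\alpha$ removes a point $x\in\bigcap_i\operatorname{conv}(A_i)$, then $\alpha\gamma^j<0$ for all $j$.*

*Proof.* Suppose that $\alpha\gamma^j\ge0$ for some $j$, and let $\beta$ be the maximum of $\alpha$ on $P$. Then $\alpha v\le\beta$. Let $z^i$ maximize $\alpha$ over $A_i$, so that $\alpha z^i\ge\alpha x$ for every $i$. The average of the $z^i$ belongs to $P$ or equals $v$. Hence $\alpha z^i\le\beta$ for some $i$, and $\alpha$ does not remove $x$. □

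## 3 From gap systems to closures

In this section, $2\le r\le7$, and $W\subseteq\mathbb Z^r_+$ contains $\mathbf 0,e^1,\dots,e^r$ and satisfies $\operatorname{conv}(W)=\mathbb R^r_+$. For $a\in\mathbb R^r$, let $aW=\{aw:w\in W\}$. For the rest of the paper, $\delta=10^{-3}$.

**Definition 3.1.** *A* gap system *over $W$ has real variables $u=(a,u')\in\mathbb R^r\times\mathbb R^N$. It consists of finitely many rational affine functions of $u$: the* constraints *$\ell$, the* gaps *$q$, and the* outputs *$f_0,\dots,f_d$, where $d\ge1$. For $\nu\ge0$, we call $u$ a* $\nu$-solution *if*

$$\ell(u)\ge-\nu\quad\text{and}\quad aW\cap\big(q(u)+\nu,\ q(u)+\tfrac14-\nu\big)=\emptyset$$

*for all constraints $\ell$ and gaps $q$. The interval is open, and it is empty if $\nu\ge\frac18$. For $\xi\in\mathbb R^d$, we put*

$$\varphi(u,\xi)=\sum_{i=1}^df_i(u)\xi_i-f_0(u).$$

The scaling of a constraint matters. By the constraint $A\ge B$ we mean the function $A-B$. Each of $A=B$ and $|A|\le B$ stands for the obvious two constraints.

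**Definition 3.2.** *Let $\|u\|$ be the maximum of $1$ and the absolute values of all variables, gaps, and outputs at $u$. A rational $0$-solution $u$ is* regular *if*

*(R1) $a\ge\mathbf 1$, and every element of $aW$ that is at most $100d\|u\|$ is within $\delta$ of an integer;*

*(R2) $aW\cap(a_j-\frac14,a_j)=\emptyset$ for every $j$;*

*(R3) $|f_0(u)|\le\delta$, and $\sum_{i\ge1}f_i(u)\xi_i$ is within $\delta$ of a nonpositive integer for every $\xi\in\{0,2\}^d$.*

We now construct a polytope for which regular solutions give cuts, and cuts give approximate solutions.

**Theorem 3.3.** *From a gap system over $W$ one can compute a finite set $T\subseteq\mathbb Z^m$ and a rational polytope $P\subseteq\operatorname{conv}(S)$, where $S=T\times W$, such that $P_S=Q\times\{x^*\}$. Here $x^*=(\mathbf 0,\frac1r\mathbf 1)\in\mathbb R^{m-d}\times\mathbb R^r$, and $Q\subseteq\mathbb R^d$ has the following properties.*

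*(a) If $\xi\in[0,1]^d\setminus Q$, then there is a $\nu$-solution $u$ with $\nu=\varphi(u,\xi)>0$.*

*(b) If $u$ is a regular solution, then $\varphi(u,\xi)\le0$ for all $\xi\in Q$.*

*The set $T$ depends only on $r$, $d$, $N$, and the number of gaps.*

*Proof.* We work with points $(t,w)\in\mathbb R^m\times\mathbb R^r$. The vector $t$ consists of a block $\xi\in\mathbb R^d$, blocks $y^1,\dots,y^r\in\mathbb R^r$, one coordinate for each entry of $u'$, one for each gap, and three coordinates named low, err, and far. Let $E_k\in\mathbb R^m$ be the unit vector of coordinate $k$.

For $1\le i,j\le r$ and $\xi\in\mathbb R^d$, let $z^{ij}(\xi)$ be the point with first block $\xi$, with $y^i=re^j-\mathbf 1$ and $w=e^j$, and with all other coordinates zero. Define

$$v^i=z^{ii}(\mathbf 0),\qquad A_i=\{v^i\}\cup\{z^{ij}(\xi):j\ne i,\ \xi\in\{0,2\}^d\},\qquad v=\frac1r\sum_iv^i.$$

Let $T$ consist of the $t$-parts of the points in $A_1,\dots,A_r$, together with

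$$E_{\rm low},\qquad E_q\ \ (q\text{ a gap}),\qquad-E_{\rm far},\qquad E_{\rm far}\pm4rE_k\ \ (k\ne{\rm far}).$$

The last two groups span a pyramid whose interior contains every $t$ with $t_{\rm far}=0$ and $\|t\|_1<2r$. The $t$-part of $v$ has $\ell_1$-norm $2(r-1)$, and its $w$-part is $\frac1r\mathbf 1$. So $v$ is an interior point of $\operatorname{conv}(S)$.

Write $x(\xi)=(\xi,x^*)$. If $\xi\in[0,1]^d$, then $\frac r{r-1}\xi\in[0,2]^d$, and therefore

$$x(\xi)=\frac1r\Big(v^i+\sum_{j\ne i}z^{ij}\big(\tfrac r{r-1}\xi\big)\Big)\in\operatorname{conv}(A_i)\quad\text{for every }i.\tag{3}$$

Given $\alpha\in\mathbb R^{m+r}$, let $a$ be its coefficients on $w$, let $u'$ be its coefficients on the coordinates reserved for $u'$, and let $\eta=\alpha_{\rm err}$. Put $u=(a,u')$ and $L(x)=\alpha x-\alpha_{\rm low}$. Call $\alpha$ *admissible* if $L(v)=\frac14$ and

$$0<\eta<\tfrac14,\qquad\ell(u)>-\eta,\qquad|L(E_q,\mathbf 0)+q(u)|<\eta,\qquad L(x(\xi))<\varphi(u,\xi)-2\eta\tag{4}$$

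for all constraints $\ell$, all gaps $q$, and all $\xi\in\{0,1\}^d$. Multiply the constant terms in (4) by $4L(v)$, which is linear in $\alpha$, and add the inequality $L(v)>0$. This gives a rational system $\alpha\gamma^j<0$, $j=1,\dots,s$, whose solutions are the positive multiples of admissible vectors. We take $\gamma^1=(-E_{\rm err},\mathbf 0)$, corresponding to $\eta>0$.

Consider the coordinates of $t$ outside the block $\xi$, and the functions $rw_j-1-\sum_iy^i_j$. These are affine functions with integer coefficients. Each has absolute value less than $1$ at every average $\frac1r\sum_iz^i$ with $z^i\in A_i$. Choose a rational $\sigma\in(0,1]$ so small that this also holds at the points $v+\sigma\gamma^j$, and that these points lie in $\operatorname{conv}(S)$. Let $P$ be the convex hull of the points in (2). By Remark 2.1, all these functions vanish on $P_S$. Hence $P_S=Q\times\{x^*\}$ for some $Q\subseteq\mathbb R^d$.

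**Claim 1.** *Statement (a) holds.*

*Proof of Claim.* Let $\xi\in[0,1]^d$, and suppose that $\alpha$ removes $x(\xi)$. By (3) and Lemma 2.2, we may scale $\alpha$ to be admissible. As $L(v+\sigma\gamma^1)\ge\frac14-\eta$, there is no $z\in S$ with

$$L(x(\xi))\le L(z)\le\tfrac14-\eta.\tag{5}$$

Since $L(E_{\rm low},\mathbf 0)=0$, it follows that $L(x(\xi))>0$. The last inequality in (4) is affine in $\xi$, so it holds on all of $[0,1]^d$. With $\nu=\varphi(u,\xi)$, we obtain

$$0<L(x(\xi))<\nu-2\eta.$$

In particular, $\nu>2\eta$, and $\ell(u)>-\nu$ for every constraint. If $aw\in(q(u)+\nu,q(u)+\frac14-\nu)$ for a gap $q$ and some $w\in W$, then (4) gives $\nu-\eta<L(E_q,w)<\frac14-\nu+\eta$. Then $z=(E_q,w)$ satisfies (5), a contradiction. So $u$ is a $\nu$-solution. □

**Claim 2.** *Statement (b) holds.*

*Proof of Claim.* Let $u$ be regular, and let $\bar\xi\in\mathbb R^d$ satisfy $\varphi(u,\bar\xi)>0$. We construct an $\alpha$ that removes $x(\bar\xi)$. Choose a rational $\eta>0$ with $3\eta<\min\{\delta,\varphi(u,\bar\xi)\}$, and put

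$$\lambda=-f_0(u)-3\eta,\qquad\mu=\frac{r\lambda-1/4}{r-1},\qquad\mu_{ii}=\tfrac14,\qquad\mu_{ij}=\mu\quad(j\ne i).$$

By (R3), $|\lambda|\le2\delta$, so $\mu$ is within $4\delta$ of $-\frac1{4(r-1)}$.

Let $\alpha$ have the coefficients $a$, $u'$, $\eta$ in their designated places, and the coefficient $f_i(u)$ on $\xi_i$. Set $\alpha_{\rm low}=\frac1ra\mathbf 1-\lambda$ and $\alpha_q=\alpha_{\rm low}-q(u)$. Give $y^i_j$ the coefficient $\frac1r(\mu_{ij}-a_j+\alpha_{\rm low})$. For each $i$, the coefficients on $y^i$ sum to zero. It follows that

$$L(x(\xi))=\varphi(u,\xi)-3\eta,\qquad L(E_q,w)=aw-q(u),\qquad L(z^{ij}(\xi))=\mu_{ij}+\sum_{k\ge1}f_k(u)\xi_k.\tag{6}$$

All coefficients chosen so far have absolute value at most $3\|u\|$. Finally, choose $\alpha_{\rm far}\in[90\|u\|,91\|u\|]$ with $\alpha_{\rm far}+\alpha_{\rm low}\in\mathbb Z+\frac12$.

By (6), $\alpha$ is admissible, so $L(v+\sigma\gamma^j)<\frac14$ for every $j$. By (R3), $L\le-\frac1{24}+5\delta<0$ on $A_i\setminus\{v^i\}$, while $L(v^i)=\frac14$. Hence $L<\frac14$ on $P$. As $L(x(\bar\xi))>0$, it suffices to show that no $(t,w)\in S$ satisfies $0<L(t,w)<\frac14$. Suppose that one does, and consider the possible values of $t$.

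- If $t=E_{\rm low}$, then $L(t,w)=aw$, which is $0$ or at least $1$.
- If $t=E_q$, then $aw\in(q(u),q(u)+\frac14)$, but $u$ is a $0$-solution.
- If $t=E_{\rm far}\pm4rE_k$, then $L(t,w)\ge(90-84-3)\|u\|>\frac14$.
- If $t=-E_{\rm far}$, then $aw\le95\|u\|$. By (R1), $L(t,w)$ is within $\delta$ of $\mathbb Z+\frac12$.
- If $t$ is the $t$-part of $v^i$, then $L(t,w)=\frac14+aw-a_i$, contrary to (R2).
- If $t$ is the $t$-part of $z^{ij}(\xi)$ with $j\ne i$, then $L(t,w)=\mu+\sum_{k\ge1}f_k(u)\xi_k+aw-a_j$, and so $aw\le(2d+2)\|u\|$. By (R1) and (R3), $L(t,w)$ is within $7\delta$ of $\mathbb Z-\frac1{4(r-1)}$. But $7\delta<\frac1{24}\le\frac1{4(r-1)}\le\frac14$.

Each case is impossible. □

The two claims prove the theorem. □

Both of our applications use the same pattern of gaps. Let $R\subseteq\mathbb Z$ be a nonempty union of residue classes, let $I$ be a bounded interval, and let $h$ be a variable. The *sieve of $R$ on $I$ at $h$* consists of the gaps $h+j/8$, over all $j\in\mathbb Z$ such that $[j/8,\,j/8+1/4]$ meets $I$ and misses $R$.

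**Lemma 3.4 (Sieve lemma).** *In a $\nu$-solution of this sieve with $\nu\le\delta$, every element of $(aW-h)\cap I$ is within $\frac17$ of $R$. On the other hand, no number within $\delta$ of $h+R$ lies in $(q,q+\frac14)$ for a gap $q$ of the sieve.*

*Proof.* Let $\rho<\rho'$ be consecutive elements of $R$. The intervals $(j/8+\nu,\,j/8+1/4-\nu)$ with $\rho+\frac18\le j/8\le\rho'-\frac38$ overlap, and they cover $(\rho+\frac17,\rho'-\frac17)$. This proves the first statement. For the second, an interval $[j/8,\,j/8+1/4]$ that misses $R$ is at distance at least $\frac18$ from $R$. □

## 4 S-CG closure with one complementarity constraint

For $W=\{w\in\mathbb Z^2_+:w_1w_2=0\}$, the set $aW$ is a union of two arithmetic progressions. We force them to be slightly out of phase near a point $h$. The relative drift needed for this is of order $1/h$, and this trade-off produces a curved boundary.

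*Proof of Theorem 1.1.* Let $\kappa=10^{-4}$, $c=10^{-6}$, and $R=2\mathbb Z\cup3\mathbb Z$. We use the variables $a_1,a_2,h$ and abbreviate $\varepsilon=a_2-\frac32a_1$. The constraints are

$$a_1=2,\qquad4(h-1)\ge0,\qquad4\varepsilon\ge0,\qquad\delta\ge\varepsilon.$$

The gaps are the sieve of $R$ on $[0,12]$ at $h$, together with

$$h+2-\tfrac14,\qquad h+2,\qquad h+3+c-\tfrac14,\qquad h+3+c.\tag{7}$$

The outputs are $(f_0,f_1,f_2)=(\varepsilon,\kappa,-h)$. Let $T$, $P$, and $Q\subseteq\mathbb R^2$ be given by Theorem 3.3.

**Claim 1.** *No point $(s,0)$ with $s>0$ belongs to $Q$.*

*Proof of Claim.* For an integer $k\ge1$, take $a_1=2$, $\varepsilon=c/(2k+1)$, and $h=6k$. The constraints hold, and $\|u\|\le18k$. A multiple $na_2\le200\|u\|$ with $n\in\mathbb Z_+$ has $n\le1200k$, so it is within $600c\le\delta$ of $3n$. This gives (R1), and by Lemma 3.4 the gaps of the sieve are respected.

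The only element of $aW$ within $\frac12$ of $h+2$ is $h+2$, and the only one within $\frac12$ of $h+3$ is $h+3+c$. So the gaps (7) are respected. Conditions (R2) and (R3) are immediate. By Theorem 3.3(b), every $\xi\in Q$ satisfies

$$\kappa\xi_1\le6k\xi_2+\frac c{2k+1}.$$

Letting $k\to\infty$ proves the claim. □

**Claim 2.** *Every point $(s,s^2)$ with $0<s\le1$ belongs to $Q$.*

*Proof of Claim.* Otherwise, Theorem 3.3(a) gives a $\nu$-solution with

$$\nu=\kappa s-hs^2-\varepsilon>0.\tag{8}$$

As $h\ge1-\nu/4$ and $\varepsilon\ge-\nu/4$, we have $\nu\le\kappa+\nu/2$, and so $\nu\le\delta$. Thus $|a_1-2|\le\nu$, $|a_2-3|\le4\delta$, and $h\ge1-\delta$.

By Lemma 3.4, consecutive terms of $a_1\mathbb Z_+-h$ in $[0,12]$ are within $\frac17$ of integers $n,n+2\in R$. These integers are even, because the odd elements of $R$ are multiples of $3$. Similarly, consecutive terms of $a_2\mathbb Z_+-h$ in $[0,12]$ are within $\frac17$ of integers $n,n+3\in R$. One of these is odd, so both are multiples of $3$.

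Hence the first progression has a term within $\frac17$ of $2$, and the second has a term within $\frac17$ of $3$. The gaps (7) now yield $n_1,n_2\in\mathbb Z_+$ with

$$|n_1a_1-h-2|\le\nu,\qquad|n_2a_2-h-3-c|\le\nu.$$

Subtracting, we get

$$\big|n_2\varepsilon+\tfrac12(3n_2-2n_1)a_1-1-c\big|\le2\nu.$$

If $3n_2-2n_1=1$, then $n_2|\varepsilon|\ge c-3\nu$. Otherwise $n_2|\varepsilon|\ge\frac12$. Since $n_2\le2h$, in both cases $4h(|\varepsilon|+\nu)\ge c$. Also $|\varepsilon|+\nu\le2(\varepsilon+\nu)$, because $\varepsilon\ge-\nu/4$. By (8),

$$\kappa s=hs^2+\varepsilon+\nu\ \ge\ hs^2+\frac c{8h}\ \ge\ s\sqrt{c/2}.$$

This contradicts $\kappa<\sqrt{c/2}$. □

If $Q$ were a polyhedron, then by Claim 2 it would contain the origin. Its cone of feasible directions there would be closed, and so would contain $(1,0)$. This contradicts Claim 1. □

## 5 S-CG closure with seven unbounded variables

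From now on, $W$ is one of the sets in (1). Define

$$M=\prod_{i=1}^7\pi_i,\qquad p_i=M/\pi_i,\qquad\rho_i=p_i+p_{i+1}\ \ (1\le i\le6),\qquad R=pW+M\mathbb Z.$$

By the Chinese remainder theorem, $w\mapsto pw$ induces an isomorphism from $\bigoplus_j\mathbb Z/\pi_j\mathbb Z$ to $\mathbb Z/M\mathbb Z$.

When $a$ is close to $p$, the elements of $aW$ up to a large height form narrow clusters near $R$. The endpoints of the cluster near $kM+\rho_i$ involve the products $ka_i$ and $ka_{i+1}$. A gap next to a cluster bounds such a product from one side only. However, $ka_i$ governs both the right end of cluster $i-1$ and the left end of cluster $i$. Two gaps therefore determine it, and this is how a gap system multiplies.

### 5.1 Counters

**Lemma 5.1.**

*(a) For $k\in\mathbb Z_+$ and $1\le i\le6$, the points $w\in W$ with $pw=kM+\rho_i$ are exactly*

$$e^i+e^{i+1}+(k-n)\pi_ie^i+n\pi_{i+1}e^{i+1},\qquad n=0,\dots,k.$$

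*(b) If $o\in\mathbb Z$ and $o+\rho_i\in R$ for $i=1,\dots,6$, then $M$ divides $o$.*

*Proof.* (a) The listed points lie in $W$ and have the stated value. Conversely, let $pw=kM+\rho_i$. Then $w_j\equiv1\pmod{\pi_j}$ for $j\in\{i,i+1\}$, and $w_j\equiv0\pmod{\pi_j}$ for the other $j$. In each of the three sets (1), this forces the other entries to vanish. So $w$ is one of the listed points.

(b) Let $s\in\bigoplus_j\mathbb Z/\pi_j\mathbb Z$ correspond to $o$, and let $J$ be its support. Suppose first that $W\subseteq W_{\rm card}$. Then $s+e^i+e^{i+1}$ has at most two nonzero entries, and it is nonzero on the symmetric difference $J\triangle\{i,i+1\}$. Therefore

$$6\ \ge\sum_{i\in\{1,3,5\}}|J\triangle\{i,i+1\}|\ =\ 3|J|+6-2|J\setminus\{7\}|\ \ge\ 6+|J|,$$

and $J=\emptyset$. Now let $W=W_{\rm dom}$. Every index $j$ belongs to some pair $\{i,i+1\}$ and avoids another. So both $s_j$ and $s_j+1$ lie in $\{0,1\}$ modulo $\pi_j$. As $\pi_j\ge3$, we get $s_j=0$. □

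Write $b_i=\pi_ia_i$. A *counter* consists of new variables $h,g_1,\dots,g_7$, the constraints

$$h\ge0,\qquad|g_i|\le\delta,\qquad|b_i-M|\le\delta\qquad(1\le i\le7),$$

the sieve of $R$ on $[-M,2M]$ at $h$, and the gaps

$$h+a_i+a_{i+1}+g_i-\tfrac14,\qquad h+a_i+a_{i+1}+g_{i+1}\qquad(1\le i\le6).\tag{9}$$

**Lemma 5.2 (Counter lemma).**

*(a) For every $\nu$-solution of a counter with $\nu\le\delta$, there is a $k\in\mathbb Z_+$ such that*

$$kb_i,\ kb_{i+1}\in[h+g_i-\nu,\ h+g_{i+1}+\nu]\qquad(1\le i\le6).$$

*(b) Fix $k\in\mathbb Z_+$. If $M=b_1\le\dots\le b_7$ and $b_7-M$ is sufficiently small, then $h=kM$ and $g_i=k(b_i-M)$ give a $0$-solution.*

*Proof.* (a) Each of $|g_i|$, $|b_i-M|$, and $|a_i+a_{i+1}-\rho_i|$ is at most $2\delta$. Let $k$ be an integer nearest to $h/b_1$. It is nonnegative, as $h\ge-\delta$. Put $o_i=kb_i-h$, and let $o$ be an integer nearest to $o_1$. Then $|o|\le M/2+1$.

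By Lemma 5.1(a), $aW-h$ contains an arithmetic progression $C_i$ that runs from $a_i+a_{i+1}+o_i$ to $a_i+a_{i+1}+o_{i+1}$ in steps of size $|b_{i+1}-b_i|\le4\delta$.

Suppose that $|o_i-o|\le\frac12$, as is the case for $i=1$. The first term of $C_i$ lies in $[-M,2M]$, so by Lemma 3.4 it is within $\frac17$ of an element of $R$. That element is at distance less than $1$ from the integer $o+\rho_i$, and hence equals it. The same argument applies to each following term in turn, since the steps are at most $4\delta$. Thus $o+\rho_i\in R$, and all of $C_i$ is within $\frac17$ of $o+\rho_i$. In particular, $|o_{i+1}-o|\le\frac17+2\delta<\frac12$.

By induction, these conclusions hold for $i=1,\dots,6$. Lemma 5.1(b) now gives $o=0$, so $C_i$ is within $\frac17$ of $\rho_i$. Since $\frac17+5\delta<\frac14$, the gaps (9) confine $C_i$ to the interval

$$a_i+a_{i+1}+[g_i-\nu,\ g_{i+1}+\nu].$$

Applying this to the first and last terms of $C_i$ proves (a).

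(b) As $b_7\to M$, we have $a\to p$ and $g_i\to0$, so the constraints eventually hold. Eventually we also have $|aw-pw|\le\delta$ for all $w\in W$ with $aw$ below any fixed bound. Since $pw\in h+R$, the sieve is respected by Lemma 3.4.

Suppose that $aw\in(q,q+\frac14)$ for one of the two gaps $q$ in (9) with index $i$. Then $pw=kM+\rho_i$. By Lemma 5.1(a),

$$aw=a_i+a_{i+1}+(k-n)b_i+nb_{i+1}\in h+a_i+a_{i+1}+[g_i,g_{i+1}]$$

for some $0\le n\le k$. This interval is disjoint from $(q,q+\frac14)$, a contradiction. □

We name the first five differences of $b$:

$$(\zeta,\omega,\varepsilon,\theta_1,\theta_2)=(b_2-b_1,\ b_3-b_2,\ b_4-b_3,\ b_5-b_4,\ b_6-b_5).$$

For a counter that is meant to hold an integer $k$, we denote $g_2-g_1,\dots,g_6-g_5$ by $[k\zeta],[k\omega],[k\varepsilon],[k\theta_1],[k\theta_2]$. These are linear functions of the variables of the counter.

For $2\le i\le6$, Lemma 5.2(a) with the indices $i-1$ and $i$ gives $|kb_i-h-g_i|\le\nu$. Together with the case $i=1$ of the lemma, this yields

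$$[k\zeta]\ge k\zeta-2\nu\qquad\text{and}\qquad\big|[k\chi]-k\chi\big|\le2\nu\quad\text{for }\chi=\omega,\varepsilon,\theta_1,\theta_2.\tag{10}$$

In the solutions of Lemma 5.2(b), each bracket equals the corresponding product exactly.

### 5.2 Equations with two multipliers

All counters share the vector $a$, so only a few multipliers are available. The next lemma shows that two suffice. Its digit encoding is that of [2, Section 3]. Fix a standard numbering $\mathcal F_0,\mathcal F_1,\dots$ of the recursively enumerable subsets of $\mathbb Z^{d+1}$.

**Lemma 5.3.** *For every $d$ there is an $n$ with the following property. Given $\iota\in\mathbb Z_+$, one can compute a system in unknowns $k_1,\dots,k_n\in\mathbb Z_+$ that consists of linear equations with integer coefficients and of equations $k_l=k_ik_j$ with $i\in\{1,2\}$. Among the unknowns are vectors $F^+,F^-\in\mathbb Z^{d+1}_+$, and $\mathcal F_\iota$ is the set of values of $F^+-F^-$ over all solutions.*

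*Proof.* The Davis-Putnam-Robinson-Matiyasevich theorem [8] states that every recursively enumerable set of nonnegative integer vectors is a coordinate projection of the set of nonnegative integer zeros of an integer polynomial. Apply it to $\{(\iota,F^+,F^-):F^+-F^-\in\mathcal F_\iota\}$, and introduce unknowns for the monomials and their factors. This gives one fixed system of linear equations and equations $x_l=x_ix_j$ in unknowns $x_1,\dots,x_s\in\mathbb Z_+$. One more linear equation fixes the value of $\iota$.

Add unknowns $k_1,k_2,x_{ij}\in\mathbb Z_+$, and require for all $i,j$ that

$$x_i<k_1,\qquad x_{ij}<k_1^2,\qquad k_2=\sum_ix_ik_1^{2i},\qquad k_2x_j=\sum_ix_{ij}k_1^{2i}.$$

For any $x$, these conditions can be met by taking $k_1$ large. They force $x_{ij}=x_ix_j$. This is trivial if $k_1=1$, and otherwise follows from the uniqueness of expansions in base $k_1^2$. We may thus replace $x_l=x_ix_j$ by $x_l=x_{ij}$. Adding slack variables, and unknowns for the successive products by $k_1$ and $k_2$, gives the required form. □

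### 5.3 The main result

*Proof of Theorem 1.2.* For any finite $T$, the set $S=T\times W$ is a finite union of images of nonnegative integer orthants under integral affine maps. So $\lfloor\beta\rfloor_{S,\alpha}$ is computable by integer linear programming, and the $S$-CG cuts from the supporting inequalities of a rational polytope can be enumerated. Substituting $x^*$ into them shows that (b) implies (a).

For the converse, let $K\subseteq[0,1]^d$ be defined by the inequalities $\sum_{i\ge1}F_i\xi_i\le F_0$ with $F\in\mathcal F_\iota$, and take the system of Lemma 5.3. Let $\Lambda\ge6$ be an integer exceeding $2\sum_{j\ge1}|c_j|+1$ for each of its linear equations $\sum_{j\ge1}c_jk_j=c_0$. Let $\kappa=1/(8(d+1))$.

We form a gap system with one counter for each $k_j$. Its outputs are

$$f_i=\kappa\big([F_i^+\omega]-[F_i^-\omega]\big),\qquad i=0,\dots,d,$$

and it has the following additional constraints:

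$$\delta\ge2\varphi(u,\xi),\quad\zeta\ge2\varphi(u,\xi)\qquad\text{for }\xi\in\{0,1\}^d,\tag{11}$$

$$\varepsilon\ge\Lambda([k_j\zeta]+4\zeta),\quad[k_j\omega]\ge0\qquad\text{for }j=1,\dots,n,\tag{12}$$

$$\sum_{j\ge1}c_j[k_j\varepsilon]=c_0\varepsilon\qquad\text{for each linear equation},\tag{13}$$

$$\theta_1=[k_1\varepsilon],\quad\theta_2=[k_2\varepsilon],\quad[k_j\theta_i]=[k_l\varepsilon]\qquad\text{for each equation }k_l=k_ik_j.\tag{14}$$

Let $T$, $P$, and $Q$ be given by Theorem 3.3. The numbers of variables and gaps depend only on $W$ and $d$, and hence so do $T$ and $x^*$. The polytope $P$ is computable from $\iota$. It remains to prove that $Q=K$.

**Claim 1.** *$K\subseteq Q$.*

*Proof of Claim.* Let $\xi\in[0,1]^d\setminus Q$, and take a $\nu$-solution $u$ with $\nu=\varphi(u,\xi)>0$. Taking convex combinations of the constraints (11), we get $\delta-2\nu\ge-\nu$ and $\zeta-2\nu\ge-\nu$. So $\nu\le\delta$ and $\nu\le\zeta$. Lemma 5.2(a) therefore provides $k_1,\dots,k_n\in\mathbb Z_+$ satisfying (10). In particular, $[k_j\zeta]\ge(k_j-2)\nu$, and (12) gives

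$$\varepsilon\ \ge\ \Lambda(k_j+2)\nu-\nu\ \ge\ \Lambda(k_j+1)\nu\ >\ 0\qquad\text{for every }j.\tag{15}$$

We show that $k$ solves the system of Lemma 5.3. For a linear equation, (10), (13), and (15) give

$$\Big|\sum_{j\ge1}c_jk_j-c_0\Big|\,\varepsilon\ \le\ \Big(2\sum_{j\ge1}|c_j|+1\Big)\nu\ <\ \varepsilon.$$

For an equation $k_l=k_ik_j$, (10) and (14) give $|\theta_i-k_i\varepsilon|\le3\nu$ and $|k_j\theta_i-k_l\varepsilon|\le5\nu$. Hence, by (15),

$$|k_ik_j-k_l|\,\varepsilon\ \le\ (3k_j+5)\nu\ <\ \varepsilon.$$

In both cases the integer inside the absolute value must be zero. So $F=F^+-F^-\in\mathcal F_\iota$.

Let $\bar\omega=\max\{\omega,0\}$. Then $|[k_j\omega]-k_j\bar\omega|\le2\nu$ for every $j$. For $\omega\ge0$ this is (10). For $\omega<0$, (10) and (12) give $-\nu\le[k_j\omega]\le2\nu$. Thus $|f_i(u)-\kappa\bar\omega F_i|\le4\kappa\nu$ for each $i$, and

$$\nu=\varphi(u,\xi)\ \le\ \kappa\bar\omega\Big(\sum_{i\ge1}F_i\xi_i-F_0\Big)+\frac\nu2.$$

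As $\nu>0$, we conclude that $\sum_{i\ge1}F_i\xi_i>F_0$. So $\xi\notin K$. □

**Claim 2.** *$Q\subseteq K$.*

*Proof of Claim.* Let $F\in\mathcal F_\iota$, and let $k$ be a corresponding solution of the system of Lemma 5.3. For a rational $\tau>0$, define $a$ by

$$b_1=M,\quad\zeta=\tau^2,\quad\omega=\tau^3,\quad\varepsilon=\tau,\quad\theta_1=k_1\tau,\quad\theta_2=k_2\tau,\quad b_7=b_6.$$

Set the variables of each counter as in Lemma 5.2(b). Then (13) and (14) hold exactly, and

$$\varphi(u,\xi)=\kappa\tau^3\Big(\sum_{i\ge1}F_i\xi_i-F_0\Big).$$

For small $\tau$, the conditions of the counters and the constraints (11) and (12) hold as well. So $u$ is a rational $0$-solution.

As $\tau\to0$, the quantity $\|u\|$ stays bounded, $a\to p$, and the outputs tend to zero. This gives (R1) and (R3) for small $\tau$. To check (R2), suppose that $aw\in(a_j-\frac14,a_j)$. For small $\tau$ this implies $pw=p_j$. Then $w_j\equiv1\pmod{\pi_j}$, so $w_j\ge1$ and hence $w=e^j$, a contradiction.

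Therefore $u$ is regular. By Theorem 3.3(b), the inequality $\sum_{i\ge1}F_i\xi_i\le F_0$ is valid for $Q$. □

Hence $P_S=K\times\{x^*\}$. □

*Proof of Corollary 1.3.* For (a), the disc inscribed in $[0,1]^2$ is effective, and so is every point with computable coordinates. So is the segment $[0,\lambda]\times\{0\}$, where $\lambda\in(0,1)$ is the limit of a computable decreasing sequence of rationals. Such a $\lambda$ need not be computable [15].

For (b), given a Turing machine, list the four inequalities defining $[0,1]^2$, and add $0\le-1$ if the machine halts. Theorem 1.2 computes a polytope $P$ whose closure is empty if the machine halts and equals $[0,1]^2\times\{x^*\}$ otherwise. So both emptiness and membership of the point $x=(0,0,x^*)$ are undecidable.

For (c), a computable bound would let us decide whether this point $x$ lies in $P_S$ by computing finitely many cuts. □

## 6 Concluding remarks

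The polyhedrality theorems of [6, 7] handle conjunctions of linear conditions on the unbounded variables. We have shown that one two-term disjunction of bounds can make the closure nonpolyhedral. The six-term disjunction defining $W_{\rm sos}$ already produces every bounded effective convex set. We do not know whether two terms suffice for undecidability.

The set $T$ in our construction has holes, as [6] permits, and its dimension is large. Our closures are also not full-dimensional. It would be interesting to know whether Theorem 1.2 holds with $T=\{0,1\}^m$, and which full-dimensional convex sets are closures.
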